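\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Bounding the Bias of Peer-Influence Estimates in Homophilous Networks
by a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McFowland and Shalizi proposed separating peer influence from latent homophily
by estimating each node's latent location from the network and adding the
estimate to a linear regression. Their theorems state that least squares is
then consistent, with a bias of the order of the probability of any
misclassification in block models, and a polynomially small bias in continuous
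latent space models. We prove both results with one orthogonal projection and
the Cauchy--Schwarz inequality. The argument keeps track of the denominator of
the estimator, and so shows what their standing assumption of linearly
independent regressors has to mean. We state that assumption quantitatively, and
give an example in which consistency fails if it is read as full rank alone.
\end{abstract}

\section{Introduction: From Estimated Locations to Estimated Influence}

Friends tend to behave alike, and there are two ready explanations. They may
affect one another, or they may have become friends because of traits which also
shape their behavior. When those traits are unobserved, \citet{ST} showed that
observational data cannot in general tell the explanations apart. They also
suggested a way out: a trait which governs friendship leaves its mark on the
network, so it might be estimated and then controlled for. \citet{DGP} supported
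this idea with simulations, and \citet{MS}, henceforth MS, gave it a theory.
Their Theorem 1 covers stochastic block models and their Theorem 2 covers
continuous latent spaces. The proofs enumerate paths in the causal graph, convert
them into covariances between latent locations given the network, and bound each
covariance by a further decomposition.

In this paper we show that none of these steps is needed. The estimate of
influence is determined by the part of the peer average which the controls do
not explain. Homophily adds a vector to the outcomes, and only the component of
that vector outside the span of the controls can move the estimate. If the
communities are found correctly, this component vanishes. If they are not, its
length is still $O(\sqrt n)$, where $n$ is the number of nodes. These two
observations give the first theorem, and the second is just as quick.

One qualification belongs at the outset. MS assume linearly independent
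regressors, and their proof uses this quantitatively, by absorbing the
least-squares denominator into an $O(\cdot)$. We obtain their conclusions under
that quantitative reading. If the assumption means only full rank, their
Theorem 1 is false, and we say which parts of it survive.

Section \ref{sec:setting} gives the model and assumptions, and Section
\ref{sec:control} the results. Section \ref{sec:collinear} shows why the
qualification is necessary; the main proofs do not depend on it. Section
\ref{sec:discussion} covers related work and limitations. Proofs are collected
in \S\ref{sec:proofs}.

\section{Setting and Assumptions}
\label{sec:setting}

We observe a network with adjacency matrix $A$, and behaviors $Y_{i,t}$ at times
$t=1,\dots,T$, with $T$ fixed. Node $i$ has a latent location
$C_i\in\mathbb{R}^d$, which affects its ties, and other latent attributes $X_i$,
which do not. Behavior follows
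\begin{equation}
  Y_{i,t+1}=\alpha_0+\alpha_1Y_{i,t}
  +\beta\frac{\sum_jA_{ij}Y_{j,t}}{\sum_jA_{ij}}
  +\gamma_1^TC_i+\gamma_2^TX_i+\epsilon_{i,t+1},
  \label{eq:model}
\end{equation}
where the peer average of an isolated node is taken to be zero. Estimates
$\hat C_i$ are computed from $A$. The estimator $\hat\beta$ is the coefficient of
the peer average in the least-squares regression of $Y_{i,t+1}$ on that average
and the {\bf controls} $1$, $Y_{i,t}$ and $\hat C_i$.

Fix one transition $t\to t+1$; pooling is treated in \S\ref{sec:pooling}. As an
equation in $\mathbb{R}^n$, \eqref{eq:model} reads
\begin{equation}
  y=\alpha_0\one+\alpha_1u+\beta z+c+\xi .
  \label{eq:vector}
\end{equation}
Here $u_i=Y_{i,t}$, $z_i$ is the peer average, $c_i=\gamma_1^TC_i$, and
$\xi_i=\gamma_2^TX_i+\epsilon_{i,t+1}$. Let $V\subset\mathbb{R}^n$ be the span of
the controls, let $r$ be the component of $z$ orthogonal to $V$, and put
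\[
  Q=\|r\|^2,\qquad D=\min_{v\in V}\|c-v\| .
\]
Thus $Q$ is the variation available for estimating $\beta$, and $D$ is the
confounding which the controls miss. The estimate $\hat\beta$ is uniquely defined
exactly when $Q>0$. With $\F$ denoting the $\sigma$-field generated by
$(A,C,u)$, our assumptions are as follows.
\begin{itemize}
\item[(A1)] {\em Exogeneity:} $\E[\xi\mid\F]\in V$; for instance, it is zero.
\item[(A2)] {\em Bounded noise:} $\Var[\xi\mid\F]\preceq s^2I$ for a constant
  $s>0$.
\item[(A3)] {\em Linear independence:} $\Pr(Q\ge\lambda n)\to1$ for a constant
  $\lambda>0$.
\end{itemize}

We call a positive sequence $q_n$ a {\bf margin} if $\Pr(Q\ge q_n)\to1$. The
{\bf bias} at that margin is $\E[\hat\beta-\beta\mid Q\ge q_n]$. Under (A3) we
take $q_n=\lambda n$. If the regressors meet the margin almost surely, this is
the ordinary bias. In general some such conditioning is unavoidable: on the
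complete graph, which typically has positive probability, $z\in V$ and
$\hat\beta$ is undefined.

\subsection{Relation to the Original Assumptions}

MS take $\epsilon$ to be strictly exogenous, take $X_i$ to be independent of
$Y_{j,t}$ given $\hat C_i$, and require the relevant conditional expectations to
be linear. Assumption (A1) is the joint form of these conditions. It is written
for whole vectors, rather than for one pair of nodes at a time, because that is
the form which makes least squares unbiased even when $C$ is known. It allows the
conditional mean of $X_i$ to depend linearly on $Y_{i,t}$ and $\hat C_i$. Linear
dependence on $C_i$ can be absorbed into $\gamma_1$.

Assumption (A2) is the usual moment condition for consistency, which MS leave
tacit. Assumption (A3) follows from the textbook requirement that the smallest
eigenvalue of the regressors' Gram matrix, divided by $n$, stay away from zero.
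MS rely on it when they write the bias as $O(\cdot)$ of a covariance, since the
omitted denominator is $Q/n$.

\subsection{Latent Communities}

In a latent community model, node $i$ has a label $\sigma(i)\in\{1,\dots,k\}$,
tie probabilities depend only on labels, and $C_i$ consists of indicators for
$k-1$ of the labels. Likewise $\hat C_i$ encodes an estimated label
$\hat\sigma(i)$. Let $M$ be the number of misclassified nodes, minimized over
permutations of the labels. The {\bf error rate} is $\delta(n)=\Pr(M\ge1)$.

What MS call the GMZZ conditions, after \citet{GMZZ}, require a fixed number of
communities of comparable sizes, and a fixed, non-degenerate matrix of tie
probabilities which are larger within communities than between them. The minimax
rate for $\E[M/n]$ is then exponential in $n$ \citep{ZZ}. A {\bf minimax
algorithm} is one which attains this rate, so that
\begin{equation}
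  \E[M/n]\le e^{-\kappa n}
  \label{eq:minimax}
\end{equation}
for some $\kappa>0$ and all large $n$. We use these hypotheses only through
\eqref{eq:minimax}.

\subsection{Continuous Latent Spaces}

Here the $C_i$ are drawn from a compactly supported distribution, and tie
probabilities decrease with distance. Errors are measured after aligning
$\hat C$ with $C$ by an affine map, such as a Euclidean isometry; the aligned
coordinates still lie in $V$. We need only that, for some $\nu>0$,
\begin{equation}
  \Pr\Big(\max_i\|\hat C_i-C_i\|>n^{-\nu}\Big)=O(n^{-\nu}).
  \label{eq:location}
\end{equation}

MS start from a stronger bound for maximum likelihood, which they quote from
\citet[ch.~3]{Asta}. Suppose that the link function is known and smooth, with
bounded logit, and that the isometry group has finitely many components. The
bound states that an error of size $\varepsilon$ at any node has probability at
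most $\mathcal N(n,\varepsilon)e^{-\kappa'n^2\varepsilon}$, where $\kappa'>0$
and $\mathcal N$ is polynomial in $n$ and $1/\varepsilon$. Taking
$\varepsilon=1/n$ gives \eqref{eq:location} with $\nu=1$. We have not verified
the quoted bound, and its rate looks too fast for nodes with only $n-1$ possible
ties each. We therefore take the weaker \eqref{eq:location} as our hypothesis.

\section{Control of Confounding}
\label{sec:control}

Both theorems come from one fact about least squares, which does not involve the
network model.

\begin{restatable}{lemma}{lemproj}
\label{lem:proj}
Assume (A1) and (A2). On the event $Q>0$,
\[
  \big|\E[\hat\beta\mid\F]-\beta\big|\le\frac{D}{\sqrt Q},
  \qquad
  \Var[\hat\beta\mid\F]\le\frac{s^2}{Q}.
\]
Hence the bias at any margin $q_n$ is $O(\E[D]/\sqrt{q_n})$, and $\hat\beta$ is
consistent if $(s^2+D^2)/Q\to0$ in probability.
\end{restatable}

To bound $D$, it is enough to exhibit one vector in $V$ which is close to $c$. In
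both settings we take $c$ with the true locations replaced by their estimates.

\subsection{Confounding by Latent Communities}

The first paragraph of the next result is Theorem 1 of MS.

\begin{restatable}{theorem}{thmblocks}
\label{thm:blocks}
Assume (A1)--(A3), and let the network follow a latent community model, with
$\delta(n)\to0$. Then $\hat\beta$ is consistent and asymptotically unbiased, and
its bias is $O(\delta(n))$. Under the GMZZ conditions, with a minimax algorithm,
the bias is exponentially small in $n$.

If (A3) is dropped, the following remain true.
\begin{enumerate}
\item[(i)] $\E[\hat\beta\mid\F]=\beta$ whenever $M=0$ and $Q>0$.
\item[(ii)] $\hat\beta$ is consistent provided that $Q\to\infty$ in probability.
\item[(iii)] The bias at any margin $q_n$ is $O(\delta(n)\sqrt{n/q_n})$. Under
  the GMZZ conditions, with a minimax algorithm, it is exponentially small
  provided that $q_n\ge e^{-o(n)}$.
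\end{enumerate}
\end{restatable}

\subsection{Confounding by Continuous Locations}

Combined with the location bound which MS use, the next result gives their
Theorem 2.

\begin{restatable}{theorem}{thmspace}
\label{thm:space}
Assume (A1)--(A3), and let the network follow a continuous latent space model,
with compactly supported locations whose estimates satisfy \eqref{eq:location}.
Then $\hat\beta$ is consistent and asymptotically unbiased, and its bias is
$O(n^{-\nu})$.
\end{restatable}

\subsection{Pooling over Time}
\label{sec:pooling}

MS do not say whether the regression uses one transition or all of them. To pool,
stack the vectors in \eqref{eq:vector} over $t$, and define $V,r,Q,D$ from the
stack. If exogeneity is strict, meaning that (A1) and (A2) hold with $\F$
containing all the lagged behaviors, the theorems and their proofs are unchanged,
except that the bounds on $D$ gain a factor of at most $\sqrt T$.

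With lagged outcomes as regressors, however, exogeneity usually holds only one
period at a time. Least squares then has the familiar bias of an autoregression
\citep{Hurwicz}, even if $C$ is known. Consistency and asymptotic unbiasedness
are unaffected.

\begin{restatable}{proposition}{proppool}
\label{prop:pool}
In the pooled regression, let $\F_t$ be generated by $A$, $C$ and the behaviors
at time $t$. In place of (A1) and (A2), suppose that the vectors
$\E[\xi_t\mid\F_t]$ stack to an element of $V$, and that
$\Var[\xi_t\mid\F_t]\preceq s^2I$. Then the consistency statements in Theorems
\ref{thm:blocks} and \ref{thm:space} still hold, and their bounds on the bias at
margin $q_n$ hold with an added term $O(q_n^{-1/2})$.
\end{restatable}

\section{Why Full Rank Is Not Enough}
\label{sec:collinear}

Suppose that $\xi$ given $\F$ is normal with covariance $s^2I$. Then $\hat\beta$
given $\F$ is normal with variance $s^2/Q$, so that on $Q>0$,
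\begin{equation}
  \Pr\big(|\hat\beta-\beta|>s\mid\F\big)\ge\Pr\big(|N(0,1)|>\sqrt Q\mid\F\big).
  \label{eq:necessary}
\end{equation}
The condition $Q\to\infty$ in Theorem \ref{thm:blocks}(ii) is therefore necessary
as well as sufficient. It can fail in the reference network of MS's simulations,
which satisfies the GMZZ conditions.

\begin{restatable}{proposition}{propdense}
\label{prop:dense}
Take an undirected network with independent labels, uniform on four communities,
and tie probabilities $3/4$ within and $1/4$ between communities. Let $T=2$,
$X_i=0$ and $Y_{i,1}=\mu(C_i)+\zeta_i$, where $\mu$ is any fixed function and the
$\zeta_i$ and $\epsilon_{i,2}$ are independent standard normals, independent of
$(A,C)$. Suppose that $\delta(n)\to0$. Then $n^{-3}$ is a margin, and the
regressors have full rank with probability tending to one, but $\hat\beta$ is not
consistent.
\end{restatable}

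The cause is that each node averages over so many neighbors that $z$ is almost
constant within communities. Assumptions (A1) and (A2) hold in this example, so
parts (i) and (iii) of Theorem \ref{thm:blocks} apply. With a minimax algorithm
the bias is exponentially small, although the estimate does not converge to
$\beta$.

A lower bound on $Q$ is needed for the bias as well. Multiplying the initial
behaviors by $\tau>0$ leaves $V$, $c$ and $\delta(n)$ unchanged, but multiplies
$r$ by $\tau$. This divides the conditional bias, which is $r^Tc/Q$ by
\eqref{eq:identity} below, by $\tau$. Any non-zero bias can thus be inflated at
will without changing $\delta(n)$. In the other direction, taking $\tau=n^2$ in
the example makes (A3) hold.

\section{Discussion}
\label{sec:discussion}

The estimator and the two theorems are due to MS, and our tools are classical.
The formula for a single regression coefficient is that of \citet{FW} and
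\citet{Lovell}. Bounding omitted-variable bias through residuals and their
correlation is standard in sensitivity analysis \citep{HHH,CH}. What we add is
the observation that this bound, applied to the realized sample, replaces all
five lemmas of MS, together with an explicit account of the denominator.

Several other arguments are close to ours. In grouped panel models, \citet{BM}
use accurate classification to show that a feasible estimator is asymptotically
equivalent to one which knows the groups. \citet{HL26} compare feasible and oracle
estimators of simultaneous peer effects, also under a non-degeneracy assumption.
Agreement with an oracle on a likely event transfers consistency, but by itself
does not bound an expectation; Lemma \ref{lem:proj} does both at once.
\citet{NWP} extend the bias bound of MS to random dot product graphs. The
collinearity behind Proposition \ref{prop:dense} was identified for
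linear-in-means models by \citet{HL24} and studied further by \citet{WJ}. Our
example carries their point over to the lagged regression.

The results have three limitations.
\begin{enumerate}
\item Assumptions (A1)--(A3) are our precise versions of conditions which MS state
  informally or use tacitly. In dense block models (A3) is restrictive. Without
  it, our bound on the averaged bias carries the factor $\sqrt{n/q_n}$.
\item The accuracy of $\hat C$ is an input, through \eqref{eq:minimax} and
  \eqref{eq:location}, as it is for MS.
\item In the continuous case our bound is linear in the location error. This
  gives the polynomial decay which their theorem states, but not the quadratic
  dependence which appears within their proof.
\end{enumerate}

\section{Proofs}
\label{sec:proofs}

\lemproj*
\begin{proof}
Write the least-squares fit as $y=\hat\beta z+v+e$, where $v\in V$ and $e$ is
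orthogonal to $z$ and $V$. Since $r\perp V$, $r\perp e$ and $r^Tz=Q$, we have
$r^Ty=\hat\beta Q$. Taking the inner product of \eqref{eq:vector} with $r$
therefore gives
\begin{equation}
  \hat\beta-\beta=\frac{r^Tc}{Q}+\frac{r^T\xi}{Q}.
  \label{eq:identity}
\end{equation}
The vectors $r$ and $c$ are $\F$-measurable. By (A1) and (A2), the last term has
conditional mean zero and conditional variance at most $s^2/Q$. If $\hat c$ is
the point of $V$ nearest to $c$, then by Cauchy--Schwarz
\[
  |r^Tc|=|r^T(c-\hat c)|\le D\sqrt Q .
\]
This proves the two inequalities.

Averaging the first over $\{Q\ge q_n\}\in\F$ bounds the absolute bias by
$\E[D]/(\sqrt{q_n}\,\Pr(Q\ge q_n))$. Together, the two give
$\E[(\hat\beta-\beta)^2\mid\F]\le(s^2+D^2)/Q$, and consistency follows from
Markov's inequality, applied conditionally on $\F$.
\end{proof}

\thmblocks*
\begin{proof}
Write $c_i=f(\sigma(i))$, and let $g=\max f-\min f$. Permute the estimated labels
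so that exactly $M$ are wrong. The intercept and the indicators span all functions
of the estimated label, so the vector with entries $f(\hat\sigma(i))$ lies in $V$.
It differs from $c$ in at most $M$ entries, each time by at most $g$. Hence
\[
  D\le g\sqrt M,\qquad \Pr(D\neq0)\le\delta(n),\qquad
  \E[D]\le g\sqrt n\,\delta(n).
\]
Under \eqref{eq:minimax} we also have $\delta(n)\le\E[M]\le ne^{-\kappa n}$.
Lemma \ref{lem:proj} now gives (i)--(iii). The first paragraph is the case
$q_n=\lambda n$.
\end{proof}

\thmspace*
\begin{proof}
Both $0$ and the vector with entries $\gamma_1^T\hat C_i$ lie in $V$, so
\[
  D\le\sqrt n\,\|\gamma_1\|\,
  \min\Big\{\max_i\|C_i\|,\ \max_i\|\hat C_i-C_i\|\Big\}.
\]
The first maximum is bounded by a constant. By \eqref{eq:location}, then,
$\E[D]=O(n^{1/2-\nu})$, and in particular $D^2/n\to0$ in probability. Apply Lemma
\ref{lem:proj} with $q_n=\lambda n$.
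\end{proof}

This completes the proof of the two theorems. The remaining arguments concern the
supplementary propositions.

\proppool*
\begin{proof}
Identity \eqref{eq:identity} and the bound on $r^Tc$ still hold. Let
$\xi_t'=\xi_t-\E[\xi_t\mid\F_t]$, and let $P_t$ be the projection onto the span of
the $d+3$ regressors of transition $t$. The block $r_t$ of $r$ lies in this span,
so
\[
  |r^T\xi|=\Big|\sum_tr_t^TP_t\xi_t'\Big|\le R\sqrt Q,
  \qquad\text{where } R^2=\sum_t\|P_t\xi_t'\|^2 .
\]
Since $P_t$ is $\F_t$-measurable, $\E[R^2]\le T(d+3)s^2$. Thus
$|\hat\beta-\beta|\le(D+R)/\sqrt Q$ with $\E[R]=O(1)$, and the bounds on $D$ above
finish the proof.
\end{proof}

\propdense*
\begin{proof}
\underline{Step 1: $n^{-3}$ is a margin.} There are five controls, so some unit
vector $h$ supported on nodes $1,\dots,6$ is orthogonal to $V$. We may choose $h$
as a function of $A$ and $u_1,\dots,u_6$. Then $\sqrt Q\ge|h^Tr|=|h^Tz|$.

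With probability at least $1-6(1-4^{-6})^{n-6}$, each of these six nodes has a
neighbor $j>6$ which is tied to none of the other five. On this event, given $A$,
$C$ and $u_1,\dots,u_6$, the variable $h^Tz$ is normal. Those six neighbors alone
contribute variance $\sum_ih_i^2/\deg(i)^2\ge n^{-2}$. So the conditional
probability that $Q<n^{-3}$ is at most $n^{-1/2}$. The controls themselves are
almost surely linearly independent when no estimated community is empty, which
gives the claim about rank.

\underline{Step 2: $Q$ is bounded in probability.} For $j\ne i$, put
$\theta_a=\E[u_j\mid A_{ij}=1,\sigma(i)=a]$, and let
\[
  S_i=\sum_{j\ne i}A_{ij}(u_j-\theta_{\sigma(i)})
  =\deg(i)\,(z_i-\theta_{\sigma(i)}).
\]
Given $\sigma(i)$, the summands are independent and centered, with bounded
variance, so $\E[S_i^2]=O(n)$. With probability tending to one, $M=0$ and, by
Hoeffding's inequality, every degree is at least $n/8$. On that event the vector
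with entries $\theta_{\sigma(i)}$ lies in $V$, and so
$Q\le64n^{-2}\sum_iS_i^2$. The right-hand side has bounded expectation.

By the two steps, there is a constant $K$ with $\Pr(0<Q\le K)\ge1/2$ for large
$n$. Inequality \eqref{eq:necessary}, with $s=1$, now gives
$\Pr(|\hat\beta-\beta|>1)\ge\frac12\Pr(|N(0,1)|>\sqrt K)$ for all such $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asta(2015)]{Asta}
D.~M. Asta. PhD thesis, Carnegie Mellon University, 2015. Cited as quoted by
McFowland and Shalizi.

\bibitem[Bonhomme and Manresa(2015)]{BM}
S.~Bonhomme and E.~Manresa. Grouped patterns of heterogeneity in panel data.
\emph{Econometrica}, 83:1147--1184, 2015.

\bibitem[Cinelli and Hazlett(2020)]{CH}
C.~Cinelli and C.~Hazlett. Making sense of sensitivity: Extending omitted
variable bias. \emph{Journal of the Royal Statistical Society B}, 82:39--67, 2020.

\bibitem[Davin et~al.(2014)]{DGP}
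J.~P. Davin, S.~Gupta, and M.~J. Piskorski. Separating homophily and peer
influence with latent space. Harvard Business School Working Paper 14-053, 2014.

\bibitem[Frisch and Waugh(1933)]{FW}
R.~Frisch and F.~V. Waugh. Partial time regressions as compared with individual
trends. \emph{Econometrica}, 1:387--401, 1933.

\bibitem[Gao et~al.(2017)]{GMZZ}
C.~Gao, Z.~Ma, A.~Y. Zhang, and H.~H. Zhou. Achieving optimal misclassification
proportion in stochastic block models. \emph{Journal of Machine Learning
Research}, 18(60):1--45, 2017.

\bibitem[Hayes and Levin(2024)]{HL24}
A.~Hayes and K.~Levin. Peer effects in the linear-in-means model may be
inestimable even when identified. arXiv:2410.10772, 2024. Later titled
\emph{Minimax rates for the linear-in-means model reveal an
identifiability-estimability gap}.

\bibitem[Hayes and Levin(2026)]{HL26}
A.~Hayes and K.~Levin. Estimating peer effects in noisy, low-rank networks via
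network smoothing. arXiv:2605.03204, 2026.

\bibitem[Hosman et~al.(2010)]{HHH}
C.~A. Hosman, B.~B. Hansen, and P.~W. Holland. The sensitivity of linear
regression coefficients' confidence limits to the omission of a confounder.
\emph{Annals of Applied Statistics}, 4:849--870, 2010.

\bibitem[Hurwicz(1950)]{Hurwicz}
L.~Hurwicz. Least-squares bias in time series. In T.~C. Koopmans, editor,
\emph{Statistical Inference in Dynamic Economic Models}. Wiley, 1950.

\bibitem[Lovell(1963)]{Lovell}
M.~C. Lovell. Seasonal adjustment of economic time series and multiple regression
analysis. \emph{Journal of the American Statistical Association}, 58:993--1010,
1963.

\bibitem[McFowland and Shalizi(2023)]{MS}
E.~McFowland III and C.~R. Shalizi. Estimating causal peer influence in
homophilous social networks by inferring latent locations. \emph{Journal of the
American Statistical Association}, 118:707--718, 2023. First posted in 2016 as
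arXiv:1607.06565.

\bibitem[Nath et~al.(2022)]{NWP}
S.~Nath, K.~Warren, and S.~Paul. Identifying peer influence in therapeutic
communities adjusting for latent homophily. arXiv:2203.14223, 2022.

\bibitem[Shalizi and Thomas(2011)]{ST}
C.~R. Shalizi and A.~C. Thomas. Homophily and contagion are generically
confounded in observational social network studies. \emph{Sociological Methods
and Research}, 40:211--239, 2011.

\bibitem[Wang and Jadbabaie(2025)]{WJ}
W.~W. Wang and A.~Jadbabaie. Weak identification in peer effects estimation.
arXiv:2508.04897, 2025.

\bibitem[Zhang and Zhou(2016)]{ZZ}
A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic
block models. \emph{Annals of Statistics}, 44:2252--2280, 2016.

\end{thebibliography}

\end{document}
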